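# Vertex Connectivity and Vertex-Capacitated Flows in Multi-Pass Dynamic Graph Streams

Claude

*Autonomous unpublished manuscript*

**Abstract**

The edge connectivity of a graph given by a stream of edge insertions and deletions can be approximated in near-linear space. The known sketches for vertex connectivity use about $kn$ space on a $k$-connected graph, which is quadratic when $k$ is large. We show that a few extra passes remove the dependence on $k$. Our randomized algorithm finds a $(1+\epsilon)$-approximate minimum vertex cut of an unweighted undirected graph in $O(\epsilon^{-2}\log^2 n)$ passes and $O(\epsilon^{-7}n\operatorname{polylog} n)$ space. It uses exponential time between passes. The main idea is a substitute for cut counting: if sparse vertex cuts are examined in order of the size of their smaller side, they fall into few, nearly nested, chains.

We also give a polynomial-time $(1+\epsilon)$-approximation for maximum flow and minimum cut in undirected graphs with polynomially bounded integer vertex capacities. For fixed $\epsilon$, it uses $n^{o(1)}$ passes and $n^{1+o(1)}$ space. This yields a polynomial-time algorithm for vertex connectivity with the same bounds.

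## 1 Introduction

In the dynamic graph stream model, a graph on $n$ vertices is presented as a sequence of edge insertions and deletions. The usual goal is an algorithm that makes few passes and uses $O(n\operatorname{polylog} n)$ space. For edge connectivity this goal was reached by Ahn et al. [2], who obtained a $(1+\epsilon)$-approximation in one pass.

Guha, McGregor, and Tench [13] began the study of *vertex* connectivity in this model. Their sketch gives a $(1+\epsilon)$-approximation in $O(\epsilon^{-1}kn\operatorname{polylog} n)$ space, where $k$ bounds the connectivity. They observed that the vertex problem seems harder than the edge problem, and that it has no known counterpart to Karger's bound on the number of near-minimum cuts.

The factor $k$ has a natural source. These algorithms recover a $k$-connected subgraph, and such a subgraph has at least $kn/2$ edges. In this paper we show that vertex connectivity can nevertheless be approximated in near-linear space, however large it is.

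### 1.1 Our Contributions and Related Work

All our algorithms are randomized, handle deletions and parallel edges, and apply to undirected graphs.

**Vertex Connectivity.** In Section 3, we find a $(1+\epsilon)$-approximate minimum vertex cut of an unweighted graph in $O(\epsilon^{-2}\log^2 n)$ passes and $O(\epsilon^{-7}n\operatorname{polylog} n)$ space. The computation between passes respects the space bound but takes exponential time. On a $k$-connected graph, the method also produces a certificate whose size does not depend on $k$. This is a subgraph with $O(\epsilon^{-6}n\operatorname{polylog} n)$ edges in which no set of fewer than $(1-\epsilon)k$ vertices separates two sets of at least $\epsilon k$ vertices each.

To our knowledge, no constant-factor approximation was known with $n^{1+o(1)}$ space and $n^{o(1)}$ passes. Assadi and Shah [6] showed that the sketch of [13] decides $k$-connectivity exactly in $O(kn\operatorname{polylog} n)$ space. Blikstad et al. [8] gave an exact algorithm for simple graphs with $O(n^{3/2}\operatorname{polylog} n)$ space and $n^{3/4+o(1)}$ passes. Censor-Hillel et al. [9] gave a distributed $O(\log n)$-approximation.

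Both the approximation and the use of several passes are necessary. Deciding $k$-connectivity of a multigraph in $p$ passes takes $\Omega(kn/p)$ space for $k\le n/2$ [6]. In one pass, finding a vertex cut within any constant factor of the minimum takes $\Omega(n^2)$ space, by the vertex cover lower bound of Dark and Konrad [11]. For the reduction, take the bipartite double cover, pad each side with $O(n)$ new vertices, and make each side a clique.

**Vertex-Capacitated Flows.** In Section 4, we consider flows and cuts between two given vertex sets, with polynomially bounded integer vertex capacities. This includes $s$–$t$ vertex connectivity and bipartite matching. We obtain a $(1+\epsilon)$-approximation in polynomial time, $\epsilon^{-2}2^{O(\sqrt{\log n})}$ passes, and $\epsilon^{-3}n2^{O(\sqrt{\log n})}$ space.

The best earlier bound we know for $s$–$t$ vertex connectivity in comparable space is $n^{3/4+o(1)}$ passes, via exact bipartite matching [5]. Haeupler et al. [14] approximate such flows in parallel depth $n^{o(1)}$, in a model where the whole graph is in memory.

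**Polynomial Time.** In Section 5, we use the flow algorithm to $(1+\epsilon)$-approximate unweighted vertex connectivity in polynomial time. For fixed $\epsilon$, this takes $n^{o(1)}$ passes and $n^{1+o(1)}$ space. We do not know how to obtain polynomial time together with the polylogarithmic bounds of Section 3.

## 2 Models and Preliminaries

**Graph Preliminaries.** Let $N_H(U)$ be the set of vertices outside $U$ that have a neighbor in $U$ in the graph $H$, and let $N_H[U]=U\cup N_H(U)$. We omit the subscript for the input graph $G=(V,E)$. A *vertex cut* is a set whose removal disconnects $G$ or leaves a single vertex. The vertex connectivity $\kappa$ is the minimum size of a vertex cut. A *separation* of $H$ is a partition $(L,S,R)$ of $V$ such that no edge of $H$ joins $L$ to $R$.

**Streams and Sketches.** Final edge multiplicities are non-negative and at most $\operatorname{poly}(n)$, and $E$ is the set of pairs with positive multiplicity. We assume $1/\operatorname{poly}(n)\le\epsilon\le 1/10$. "With high probability" means with probability $1-n^{-C}$ for any desired constant $C$. We use three linear sketches, each of which succeeds with high probability:

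- A uniformly random non-zero coordinate of a vector can be sampled in $\operatorname{polylog} n$ space [15].
- The number of non-zero coordinates can be estimated within a factor $1\pm\epsilon$ in $\epsilon^{-2}\operatorname{polylog} n$ space [16].
- A spanning forest can be found in $O(n\operatorname{polylog} n)$ space [1].

By filtering the updates, we can apply these sketches to any set of edges that we can recognize from our memory.

**A Sampling Game.** Our algorithms repeatedly sample edges, propose a solution consistent with the sample, and record the pairs that would contradict it. The next lemma is a form of Clarkson's reweighting method [10], which Assadi [4] used for matchings in streams.

Fix a family $\mathcal Z$ of sets of vertex pairs, each described by at most $b$ bits, where $b\ge\log n$. A *game* has $m$ rounds, with $b,m\le\operatorname{poly}(n)$. In round $t$ we receive a sample of edges. We then choose any $Z_t\in\mathcal Z$ that is disjoint from this sample. Throughout the paper, $\ell=\lceil 2\log_2 n\rceil$.

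**Lemma 1.** *The samples can be drawn so that, with high probability, every edge of $G$ lies in fewer than $\ell$ of the sets $Z_1,\dots,Z_m$. Each round takes one pass, and both the space and the size of a sample are $O(bm\operatorname{polylog} n)$.*

*Proof.* In round $t$, let class $j$ consist of the edges that lie in exactly $j$ of the earlier sets. From each non-empty class $j<\ell$, draw $\lceil 2m(b+C\ln n)\rceil$ independent uniform edges. A fixed set containing more than a $1/(2m)$ fraction of the class avoids them all with probability at most $2^{-b}n^{-C}$. By a union bound over $\mathcal Z$, with high probability each $Z_t$ contains at most a $1/(2m)$ fraction of each of these classes.

Let $m_j$ be the number of edges that end up in at least $j$ sets. Class $j$ never has more than $m_j$ edges, so $m_{j+1}\le m\cdot m_j/(2m)=m_j/2$. Since $m_0<n^2$, we have $m_\ell=0$. □

## 3 Vertex Connectivity

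A natural approach is to keep a sparse subgraph $H$, find a small vertex cut of $H$, and add edges of $G$ that cross it. There are two difficulties. First, a sparse graph always has small cuts around single vertices. We ignore cuts with a very small side, since in $G$ such cuts are detected by the minimum degree. Second, $H$ may have exponentially many other small cuts, and we must deal with them all in a few passes.

Fix a real number $k\in[1,n]$.

**Definition 2.** *A separation $(L,S,R)$ of $H$ is* weak *if $|S|<(1-\epsilon)k$ and $\epsilon k\le|L|\le|R|$. We call $L$ its* small side *and $|L|$ its* size.

Adding edges to $H$ never creates a weak separation. We will either eliminate them all or find a vertex cut of $G$ with fewer than $k$ vertices.

### 3.1 Warm-Up: Averaging Nearby Separations

We first show that many similar separations, each crossed by different edges, can be combined into a cut of $G$. Let $\eta=\epsilon^2/300$.

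**Lemma 3.** *Let $x,z\in V$ and $U\subseteq V$. Suppose we are given partitions $(L_t,S_t,R_t)$ of $V$ with*
$$x\in L_t,\qquad z\in R_t,\qquad |S_t|<(1-\epsilon)k,\qquad |L_t\triangle U|\le16k .$$
*Suppose that each edge of $G$ joins $L_t$ to $R_t$ for at most an $\eta$ fraction of the indices $t$. Then from the partitions we can compute a set of fewer than $k$ vertices that separates $x$ from $z$ in $G$.*

*Proof.* Let $a(v)$ be the fraction of indices with $v\in L_t$, and let $b(v)$ be the fraction with $v\in L_t\cup S_t$. Every edge $uv$ satisfies $a(u)\le b(v)+\eta$. For $\tau\in[\epsilon/4,1-\epsilon/4]$, define
$$L^\tau=\{v:a(v)\ge\tau\},\qquad S^\tau=\{v:a(v)<\tau\le b(v)+\eta\}.$$
Then $N(L^\tau)\subseteq S^\tau$, $x\in L^\tau$, and $z\notin L^\tau\cup S^\tau$. So $S^\tau$ separates $x$ from $z$.

Call $v$ *undecided* if $\epsilon/8\le b(v)<1-\epsilon/4$. The values of $\tau$ with $v\in S^\tau$ have measure at most $b(v)-a(v)$, plus $\eta$ if $v$ is undecided. An undecided vertex lies in $(L_t\cup S_t)\triangle U$ for at least an $\epsilon/8$ fraction of the indices. These sets have at most $17k$ vertices, so at most $136k/\epsilon$ vertices are undecided. Hence, for uniformly random $\tau$,
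$$\mathbb E\,|S^\tau|<\frac{(1-\epsilon)k+136\eta k/\epsilon}{1-\epsilon/2}\le k .$$
We output the smallest of the sets $S^\tau$. □

### 3.2 Covering the Weak Separations

To use Lemma 3, we need a succinct family that has members close to every weak separation under consideration.

**Definition 4.** *A family $\mathcal F$ of weak separations* covers *$(L,S,R)$ if, for at least a quarter of the pairs $(x,z)\in L\times R$, some $(L',S',R')\in\mathcal F$ satisfies $x\in L'$, $z\in R'$, and $|L\triangle L'|\le16k$. The* length *of an ordered family $(L_i,S_i,R_i)_{i\ge1}$ is $\sum_i(1+|S_i|+|L_i\triangle L_{i-1}|)$, where $L_0=\emptyset$.*

A family of length $\lambda$ is described by $O(\lambda\log n)$ bits. The next lemma is the standard posimodular inequality for vertex cuts. Our use of it is modeled on the theory of extreme sets for edge cuts [24].

**Lemma 5.** *Let $(L_1,S_1,R_1)$ and $(L_2,S_2,R_2)$ be weak separations of $H$. Then one of $L_1\cap R_2$ and $L_2\cap R_1$ either has fewer than $\epsilon k$ vertices or is the small side of a weak separation.*

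*Proof.* Both $(L_1\cap R_2,\,S',\,R_1\cup L_2)$ and $(L_2\cap R_1,\,S'',\,R_2\cup L_1)$ are separations, where
$$S'=(L_1\cap S_2)\cup(S_1\cap S_2)\cup(S_1\cap R_2),\qquad S''=(L_2\cap S_1)\cup(S_1\cap S_2)\cup(S_2\cap R_1).$$
In each, the first part is no larger than the third. Since $|S'|+|S''|=|S_1|+|S_2|$, one of $S'$ and $S''$ has fewer than $(1-\epsilon)k$ vertices. □

The following lemma replaces cut counting. Let $s_j=8k(5/4)^j$.

**Lemma 6.** *Suppose that $j=0$, or that $H$ has no weak separation of size at most $s_{j-1}$. Then some family of weak separations of length $O(n/\epsilon^2)$ covers every weak separation of size at most $s_j$.*

*Proof.* Start with $\mathcal F=\emptyset$. While some weak separation of size at most $s_j$ is not covered, add it to $\mathcal F$. This terminates because a separation covers itself. It remains to bound the length.

*The case $j=0$.* Any two small sides now differ in at most $16k$ vertices. So for each new member, at least three quarters of the pairs in $L\times R$ lie in $L'\times R'$ for no earlier member. Since $|L|\ge\epsilon k$ and $|R|\ge(n-|S|)/2\ge\epsilon n/2$, there are $O(n/(\epsilon^2k))$ members. Each contributes $O(k)$ to the length.

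*The case $j\ge1$.* Let $s=s_{j-1}\ge8k$. All the separations we consider have size in $(s,5s/4]$. Call an inclusion-minimal small side of such a separation a *core*.

We first show that two intersecting cores $K$ and $K'$ share more than $s-k$ vertices. Apply Lemma 5 to weak separations $(K,S,R)$ and $(K',S',R')$, and assume by symmetry that its conclusion holds for $K\cap R'$. This is a proper subset of $K$, so it is not a small side. Therefore $|K\cap R'|<\epsilon k$, and $|K\setminus K'|<\epsilon k+|S'|<k$.

Now choose a maximal collection of pairwise disjoint cores. It has at most $n/s$ members. Every small side $L$ contains a core, and that core intersects some chosen core $K$. Hence $|L\cap K|>s-k$. Assign the separation to the *group* of one such $K$.

Consider two separations in the group of $K$. Their small sides satisfy
$$|L_1\cap L_2|>2(s-k)-|K|\ge 3s/4-2k .$$
So both $L_1\setminus L_2$ and $L_2\setminus L_1$ have fewer than $s/2+2k\le s$ vertices. By hypothesis, neither $L_1\cap R_2$ nor $L_2\cap R_1$ is the small side of a weak separation. By Lemma 5, one of them has fewer than $\epsilon k$ vertices. Thus one of the two differences has fewer than $k$ vertices, and
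$$|L_1\triangle L_2|<2k+\big||L_1|-|L_2|\big| . \tag{1}$$

Suppose the two sizes differ by at most $k$. Then $|L_1\triangle L_2|<3k$ and $|R_1\setminus R_2|\le|L_2\setminus L_1|+|S_2|<4k$. As $|R_1|\ge|L_1|>8k$, the second separation covers the first, and by symmetry the first covers the second. Consequently, members of $\mathcal F$ in the same group have sizes more than $k$ apart, and there are $O(s/k)$ of them.

List $\mathcal F$ group by group, and by increasing size within each group. The first member of a group contributes $O(s)$ to the length. By (1), the others contribute $O(s/k)\cdot O(k)+s/4=O(s)$ in total. There are at most $n/s$ groups, so the length is $O(n)$. □

### 3.3 Finding the Cut

**Algorithm.**

1. Let $H$ be the empty graph on $V$, and let $m=4\lceil\ell/\eta\rceil$.
2. For $j=0,1,\dots,\lceil\log_{5/4}n\rceil$:
   - (a) Play a game of $m$ rounds. In round $t$, add the sample to $H$ and find a family $\mathcal F_t$ as in Lemma 6. Let $Z_t$ be the set of pairs that join $L'$ to $R'$ for some $(L',S',R')\in\mathcal F_t$.
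   - (b) If $H$ still has a weak separation of size at most $s_j$, compute a vertex cut as described below and stop.
3. Return $H$.

**Theorem 7.** *With high probability, the algorithm returns either a vertex cut of $G$ with fewer than $k$ vertices or a subgraph with no weak separation. It uses $O(\epsilon^{-2}\log^2n)$ passes and $O(\epsilon^{-6}n\operatorname{polylog} n)$ space.*

*Proof.* Step 2(b) ensures that the hypothesis of Lemma 6 holds throughout the next iteration. Each $Z_t$ is disjoint from $H$ and is described by $b=O(\epsilon^{-2}n\log n)$ bits, so Lemma 1 applies.

Suppose $(L,S,R)$ is found in Step 2(b). It was weak in every round of the game, so every $\mathcal F_t$ covers it. By averaging, there is a pair $(x,z)\in L\times R$ such that, in at least $m/4$ rounds, some member of $\mathcal F_t$ has $x\in L'$, $z\in R'$, and $|L\triangle L'|\le16k$. Take one such member from each of these rounds. An edge of $G$ joins the two sides of fewer than $\ell\le\eta m/4$ of them. Lemma 3 with $U=L$ gives the cut.

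There are $O(m\log n)$ passes, and each adds $O(bm\operatorname{polylog} n)$ edges to $H$. We find $\mathcal F_t$ by trying all descriptions of $b$ bits and testing each against all partitions of $V$. This search, and the one in Step 2(b), fit within the space bound. □

If $G$ is $k$-connected, the algorithm returns the certificate described in the introduction.

**Theorem 8.** *There is a dynamic graph stream algorithm that, with high probability, finds a vertex cut of size at most $(1+\epsilon)\kappa$ in an unweighted undirected graph. It uses $O(\epsilon^{-2}\log^2n)$ passes, $O(\epsilon^{-7}n\operatorname{polylog} n)$ space, and exponential time.*

*Proof.* Estimate the number of neighbors of every vertex, and use one more pass to recover the neighborhood with the smallest estimate. This is a vertex cut $S_0$ whose size is at most $1+\epsilon$ times the minimum degree. Run the algorithm above in parallel for all $k=(1+\epsilon)^i\le n$ with $i\ge0$. Output the smallest cut found, including $S_0$.

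If $G$ is complete, or no guess satisfies $(1-\epsilon)k>\kappa$, then $|S_0|\le n-1\le(1+O(\epsilon))\kappa$. Otherwise, take the smallest such guess. If its run returns a cut, that cut has fewer than $k$ vertices. If it returns $H$, then a minimum vertex cut of $G$ gives a separation of $H$ that is not weak, so one side has fewer than $\epsilon k$ vertices. A vertex on that side has degree less than $k$.

Since $k=1$ when $\kappa=0$, and $k\le(1+O(\epsilon))\kappa$ otherwise, the output has size at most $(1+O(\epsilon))\kappa$. Rescaling $\epsilon$ completes the proof. □

The theorem also applies to hypergraphs of any rank with polynomially many hyperedges, provided that deleting a vertex leaves the rest of each hyperedge intact. We replace each hyperedge by a clique.

## 4 Vertex-Capacitated Flows

Now each vertex has a known integer capacity $1\le c_v\le\operatorname{poly}(n)$, and we are given sets $A,B\subseteq V$. A *flow* is a non-negative weighting of $A$–$B$ paths in which the paths containing $v$ have total weight at most $c_v$. A *cut* is a vertex set that meets every $A$–$B$ path. For $s$–$t$ connectivity, we give $s$ and $t$ large capacities.

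Lemma 6 does not apply here, since $G$ may have many small cuts that are irrelevant to $A$ and $B$. We instead average fractional cuts, and use an expander hierarchy to limit the error along a long path.

For vertex lengths $y\ge0$, write $y(P)=\sum_{v\in P}y_v$ and $\langle c,y\rangle=\sum_vc_vy_v$. Give each pair $uv$ the length $(y_u+y_v)/2$, and let $d_{H,y}$ be the resulting distance in $H$. Suppose every $A$–$B$ path in $H$ has $y(P)\ge D$. The *potential* of $(H,y,D)$ is
$$\phi(v)=\min\Big\{D,\ \min_P\,y(P)-y_v/2\Big\},$$
where $P$ ranges over the paths in $H$ from $A$ to $v$. It takes values in $[0,D]$ and satisfies
$$|\phi(u)-\phi(v)|\le d_{H,y}(u,v),\qquad \phi(a)\le y_a/2\ \ (a\in A),\qquad \phi(b)\ge D-y_b/2\ \ (b\in B). \tag{2}$$

Call a pair $uv$ *stretched* if $|\phi(u)-\phi(v)|$ exceeds its length. No edge of $H$ is stretched. The stretched pairs are determined by the relative order of the $2n$ numbers $\phi(v)\pm y_v/2$, so they are described by $O(n\log n)$ bits.

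### 4.1 Rounding a Fractional Cut

The idea of refining a spanner to obtain near-exact distances in a stream is due to Becker et al. [7].

**Lemma 9.** *Suppose every $A$–$B$ path in $G$ has $y(P)\ge1$. With high probability, we can find a cut of capacity at most $(1+\epsilon)\langle c,y\rangle$ in polynomial time, $O(\epsilon^{-1}\log^2n)$ passes, and $O(\epsilon^{-1}n\operatorname{polylog} n)$ space.*

*Proof.* The greedy algorithm gives any weighted graph a spanner with $O(n)$ edges and stretch $\sigma=O(\log n)$ [3]. Play a game of $\ell$ rounds. In each round, compute such a spanner of the sample. Let $Z_t$ be the pairs whose distance in this spanner exceeds $\sigma$ times their length. Every edge avoids some $Z_t$, so the union $J$ of these spanners is a $\sigma$-spanner of $G$.

Next, play a game of $\lceil\sigma\ell/\epsilon\rceil$ rounds. Let $\phi_t$ be the potential of $J$ together with the current sample, with $D=1$, and let $Z_t$ be its stretched pairs. Across an edge of $G$, the function $\phi_t$ always changes by at most $\sigma$ times the length. It changes by more than the length in fewer than $\ell$ rounds. So the average $\bar\phi$ changes by at most $1+\epsilon$ times the length.

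Let $I_v$ be the closed interval with center $\bar\phi(v)$ and length $(1+\epsilon)y_v$. Adjacent vertices have intersecting intervals. By (2), the intervals along any $A$–$B$ path cover $[0,1]$. Hence $\{v:\tau\in I_v\}$ is a cut for each $\tau\in[0,1]$, and its average capacity is at most $(1+\epsilon)\langle c,y\rangle$. □

### 4.2 Flows from a Ladder

The following is a variant of the vertex expander hierarchy of Long and Saranurak [23].

**Definition 10.** *A* ladder *of height $h$ and quality $\beta$ consists of vertex sets $X_0=V,X_1,\dots,X_h$, a subgraph $H_0$ of $G$, and a partition $\mathcal Q_i$ of $X_i$ for each $i<h$. For each $i<h$, we require:*

1. *Every path in $G$ between different parts of $\mathcal Q_i$ meets $X_{i+1}$.*
2. *For all $y\ge0$, $\ \sum_{Q\in\mathcal Q_i}\min_{z\in Q}\sum_{v\in Q}c_v\,d_{H_0,y}(v,z)\le\beta\langle c,y\rangle$.*

*The* level *of $v$ is the largest $i$ with $v\in X_i$.*

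Consider a path $P$ whose vertices have levels in $\{0,\dots,h\}$ and radii $r_v\ge0$. Call $\phi$ *tame* on $P$ if $|\phi(u)-\phi(v)|\le r_u+r_v$ whenever $u$ and $v$ have the same level and no vertex between them has a higher level.

**Lemma 11.** *Let $P$ have ends $a$ and $b$, and let $D\ge0$. There are edge weights $\omega\ge0$ on $P$, of total at most $(2^{h+3}-4)(D+r(P))$, such that every tame $\phi$ satisfies*
$$\sum_{uv\in P}\min\{\omega_{uv},|\phi(u)-\phi(v)|\}\ \ge\ \min\{D,|\phi(a)-\phi(b)|\}.$$

*Proof.* We use induction on $h$, where $h=-1$ corresponds to the empty path. We may assume that $P$ has vertices of level $h$. Call them $u_1,\dots,u_p$ in order, and split $P$ at these vertices. Give the first and last pieces the budget $D$. Give the piece from $u_i$ to $u_{i+1}$ the budget $r_{u_i}+r_{u_{i+1}}$.

A piece consists of at most two edges incident to the $u_i$ and a possibly empty path of lower levels. Give each of those edges the budget as its weight. Weight the lower path inductively, with the budget in place of $D$.

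By the triangle inequality, a piece contributes at least the minimum of its budget and the change in $\phi$ between its ends. For a middle piece, tameness says that this is the entire change. Summing over the pieces proves the inequality.

The budgets sum to at most $2D+2\sum_ir_{u_i}$. With $\alpha=2^{h+2}-4$, the total weight is therefore at most $2(\alpha+2)(D+r(P))$, as required. □

The weights do not depend on $\phi$, so one choice serves for all rounds of a game. We apply this to the multiplicative weights algorithm of Garg and Könemann [12].

**Lemma 12.** *Suppose we have stored a ladder of height $h$ and quality $\beta$, and let $\epsilon\le k\le\operatorname{poly}(n)$. Let $m=\lceil 2^{h+4}(h\beta+1)\ell/\epsilon\rceil$, and assume $m\le\operatorname{poly}(n)$. With high probability, we can find in polynomial time either*

- *a flow of value at least $(1-2\epsilon)k$, or*
- *a cut of capacity at most $(1+4\epsilon)k+2\epsilon\,c(X_h)$.*

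*This takes $O(\epsilon^{-1}m\log n)$ passes and $O(\epsilon^{-1}m^2n\operatorname{polylog} n)$ additional space.*

*Proof.* Maintain integer loads $f_v$, initially zero. Let $y_v=(1+\epsilon)^{f_v/c_v}/c_v$ and $\Phi=\langle c,y\rangle$. Play a game of $m$ rounds. In round $t$, let $H$ be $H_0$ together with the sample. While $H$ has an $A$–$B$ path with $y(P)<\Phi/k$, route one unit along it and increment its loads. Let $y_t$ be the resulting lengths, and let $D_t=\Phi/k$. Let $\phi_t$ be the potential of $(H,y_t,D_t)$, and let $Z_t$ be its stretched pairs.

As soon as $\Phi$ exceeds twice its value at the start of the game, begin a new game. Stop when $F=\lceil k\epsilon^{-2}\ln n\rceil$ units have been routed or some game completes all its rounds.[^1]

Each unit multiplies $\Phi$ by at most $1+\epsilon/k$. So $\Phi\le ne^{\epsilon F/k}$, and there are $O(\epsilon^{-1}\log n)$ games.

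*If $F$ units are routed,* then for all $v$,
$$\frac{f_v}{c_v}\le\frac{\ln\Phi}{\ln(1+\epsilon)}\le\frac{(1+\epsilon)\epsilon F}{k\ln(1+\epsilon)} .$$
Scaling down gives a flow of value at least $(1-2\epsilon)k$. We keep all sampled edges and return a maximum flow in the stored graph.

*If a game is completed,* let $y$ and $D$ be the final values of $y_t$ and $D_t$, and let $\bar y$ and $\bar D$ be their averages over the game. Then $y_t\le y$, $D\le2\bar D$, and $\langle c,\bar y\rangle=k\bar D$. Set $r_v=D$ if $v$ has level $h$. If $v$ has level $i<h$, set $r_v=d_{H_0,y}(v,z)$, where $z$ attains the minimum in Definition 10 for the part of $\mathcal Q_i$ containing $v$. Thus
$$\langle c,r\rangle\le D\,(h\beta k+c(X_h)).$$

Every $\phi_t$ is tame on every path of $G$. For vertices of level $h$, this holds because $\phi_t$ takes values in $[0,D]$. Two vertices of level $i<h$ with nothing higher between them are joined by a path avoiding $X_{i+1}$. So they lie in the same part, and we apply (2) and $y_t\le y$.

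Fix an $A$–$B$ path $P$ in $G$, with weights $\omega$ from Lemma 11. That lemma and (2) give
$$D_t\le y_t(P)+\sum_{e\in P\cap Z_t}\omega_e .$$
Average over $t$ and use Lemma 1. With $\xi=2^{h+3}\ell/m\le\epsilon/(2h\beta+2)$, we get
$$\bar D\le\bar y(P)+\xi\,(D+r(P)).$$
Under the lengths $y^*=\bar y+\xi r$, every $A$–$B$ path in $G$ therefore has length at least $(1-\epsilon)\bar D$. Also $\langle c,y^*\rangle\le\bar D\,((1+\epsilon)k+\epsilon c(X_h))$. Applying Lemma 9 to $y^*/((1-\epsilon)\bar D)$ gives the cut. □

[^1]: We describe lengths as real numbers. Within a game they can be rounded up to multiples of $\Phi_0/\operatorname{poly}(n)$, where $\Phi_0$ is the starting value of $\Phi$. They then take $O(\log n)$ bits, and the error is absorbed by the slack in the stated constants.

### 4.3 Building the Ladder

We build the ladder from the bottom, using the existing levels to compute the flows needed for the next. Li, Rao, and Wang [22] used this strategy for edge capacities. We need the following consequence of two standard results.

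**Lemma 13.** *Let $W$ be a graph on $X$ with integer edge weights, in which each $v$ has weighted degree at most $Mc_v$. Let $0<\delta<1$, with $M,1/\delta\le\operatorname{poly}(n)$. In polynomial time and space near-linear in the size of $W$, we can find a partition $\mathcal Q$ of $X$ such that the weight between parts is at most $\delta c(X)$ and every metric $d$ satisfies*
$$\sum_{Q\in\mathcal Q}\min_{z\in Q}\sum_{v\in Q}c_v\,d(v,z)\le M\delta^{-2}\operatorname{polylog} n\cdot\sum_{uv}W_{uv}\,d(u,v).$$

*Proof.* Add loops so that each $v$ has degree $Mc_v$. Recursive spectral partitioning [17] cuts weight at most $\delta c(X)$. It ensures that $W(U,Q\setminus U)\ge\psi\min\{c(U),c(Q\setminus U)\}$ for every part $Q$ and every $U\subseteq Q$, where $\psi=\Omega(\delta^2/(M\log^2n))$. By the theorem of Leighton and Rao [19], such a part can route the demands $c_uc_v/c(Q)$ with congestion $O(\psi^{-1}\log n)$. Compare the total $d$-length of the demands with that of the routing, and choose $z$ with probability $c_z/c(Q)$. □

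Let $\rho=2^{\lceil\sqrt{\log n}\rceil}$. The entropy argument below is adapted from the cut-matching game of Khandekar et al. [18].

**Lemma 14.** *With high probability, we can build a ladder of height $h=O(\sqrt{\log n})$ and quality $\rho^4\operatorname{polylog} n$ with $X_h=\emptyset$. This takes polynomial time, $2^{O(\sqrt{\log n})}$ passes, and $n2^{O(\sqrt{\log n})}$ space.*

*Proof.* The set $X_0=V$ alone is a ladder of height zero. Given a ladder with top set $X=X_i\neq\emptyset$, we add a level with $c(X_{i+1})\le c(X)/\rho$. Set
$$q=\lceil\log_2n\rceil,\qquad\epsilon_0=\frac1{10q\rho},\qquad k=\epsilon_0\,c(X),\qquad M=\lceil4\epsilon_0^{-1}\ln n\rceil .$$
Start with the empty graph $W$ on $X$, and repeat:

1. Partition $X$ by Lemma 13 with $\delta=\epsilon_0/8$. Label the parts with distinct $q$-bit strings.
2. For each bit position, let $A$ and $B$ be the unions of the parts with bit 0 and bit 1. Apply Lemma 12 with parameters $k$ and $\epsilon_0$.
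3. If every call returns a cut, let $X_{i+1}$ be the union of these cuts, let $\mathcal Q_i$ be the partition, and stop.
4. Otherwise, decompose one returned flow into paths. Let $w_{uv}$ be the weight of the paths with ends $u$ and $v$. Add $w$ to $W$, and add the edges of the flow to $H_0$.

We claim that Step 4 occurs at most $M$ times. This also gives the degree bound needed in Step 1, since $\sum_vw_{uv}\le c_u$.

For the analysis, give each $u\in X$ a distribution $p_u$ on $X$, initially concentrated on $u$. In Step 4, simultaneously replace each $p_u$ by
$$\Big(1-\sum_v\frac{w_{uv}}{c_u}\Big)p_u+\sum_v\frac{w_{uv}}{c_u}\cdot\frac{p_u+p_v}2 .$$
Let $\Psi=\sum_uc_u\operatorname{Ent}(p_u)$, where $\operatorname{Ent}$ is entropy in nats. Then $0\le\Psi\le c(X)\ln n$. By concavity and Pinsker's inequality, an update increases $\Psi$ by at least $\sum_{uv}w_{uv}\Delta_{uv}^2$, where $\Delta_{uv}$ is the total variation distance between $p_u$ and $p_v$.

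Let $e_u$ be the mass that $p_u$ places outside the current part of $u$. Replay the earlier updates with the current partition held fixed. A pair inside a part leaves $\sum_uc_ue_u$ unchanged, and a pair between parts increases it by at most its weight. Hence $\sum_uc_ue_u\le k/8$.

Each new pair joins different parts, so $\Delta_{uv}\ge1-e_u-e_v$. The new flow has value at least $k/2$. Using $\Delta^2\ge2\Delta-1$, the increase in $\Psi$ is at least
$$\sum_{uv}w_{uv}(1-2e_u-2e_v)\ge k/2-2\cdot k/8=k/4 .$$
This proves the claim.

At termination, the first property of Definition 10 holds because any two labels differ in some bit. Each cut has capacity at most $4k$, so $c(X_{i+1})\le4qk\le c(X)/\rho$.

Each flow satisfies $\sum_{uv}w_{uv}d_{H_0,y}(u,v)\le\langle c,y\rangle$. So Lemma 13 gives the second property with $\beta=M^2\epsilon_0^{-2}\operatorname{polylog} n=\rho^4\operatorname{polylog} n$. This value does not depend on the quality of the lower levels.

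After $O(\sqrt{\log n})$ levels the top set is empty. There are $2^{O(\sqrt{\log n})}$ calls to Lemma 12, and each has $m=2^{O(\sqrt{\log n})}$. □

**Theorem 15.** *Let $G$ be an undirected graph with polynomially bounded positive integer vertex capacities, and let $A,B\subseteq V$. There is a polynomial-time dynamic graph stream algorithm that, with high probability, finds a flow and a cut whose capacity is at most $1+\epsilon$ times the value of the flow. It uses $\epsilon^{-2}2^{O(\sqrt{\log n})}$ passes and $\epsilon^{-3}n2^{O(\sqrt{\log n})}$ space.*

*Proof.* Build the ladder of Lemma 14, and apply Lemma 12 with guesses $k=(1+\epsilon)^i/2$. If the guess $1/2$ returns a cut, that cut is empty and we are done. Any guess above $2c(V)$ returns a cut. So binary search finds a guess that returns a flow while the next guess returns a cut. Rescaling $\epsilon$ completes the proof. □

The same proof applies to a graph with $n'=O(n)$ vertices, keeping all other parameters in terms of $n$. The space is then $\epsilon^{-3}n'2^{O(\sqrt{\log n})}$, and the failure probability remains $n^{-C}$.

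## 5 Vertex Connectivity in Polynomial Time

We return to unweighted graphs. Li et al. [20] reduce vertex connectivity to exact flows using the isolating cuts method [21]. With approximate flows, the error in a shared computation may overwhelm the cut of a particular terminal. We show that this can happen to only a minority of the terminals, and then repeat on that minority. Throughout, $\Lambda$ denotes a quantity of the form $\operatorname{poly}(1/\epsilon)\,2^{O(\sqrt{\log n})}$.

**Lemma 16.** *Let $k\le n$ be a positive integer, and let $T\subseteq V$ satisfy $2\le|T|=O((n/k)\log n)$. With high probability, in polynomial time, $\Lambda$ passes, and $n\Lambda$ space, we can find either*

- *a vertex cut with fewer than $k$ vertices, or*
- *at least $|T|/2$ vertices $t\in T$, none of which can be separated from $T\setminus\{t\}$ by fewer than $(1-\epsilon)k$ vertices of $V\setminus T$.*

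*Proof.* For $A\subseteq T$, call $U$ an *$A$-set* of a graph $H$ if $U\cap T\subseteq A$ and $N_H(U)\cap T=\emptyset$. Its cost is
$$g^H_A(U)=|N_H(U)|+k|A\setminus U| .$$
The $A$-sets are closed under union and intersection, and the cost is submodular. Let $q=\lceil\log_2n\rceil$ and $\gamma=\epsilon/(12q)$.

*The recursion.* Split $T$ recursively into halves, down to singletons. For each set $A$ in the recursion we compute an $A$-set $U_A$ of $G$, starting with $U_T=V$. Suppose $A$ has parent $A^+$. Form a network on $N[U_{A^+}]$ from the edges that touch $U_{A^+}$. Give terminals capacity $2n^2$ and other vertices capacity 1. Attach a new source of capacity $k$ to each vertex of $A\cap U_{A^+}$. The sinks are the other terminals in the network and the vertices of $N(U_{A^+})$.

Apply Theorem 15 with accuracy $\gamma$. Let $U$ be the set of original vertices still reachable from a source after the cut is removed, found by a spanning forest sketch. If siblings $A,A'$ obtain $U,U'$, set $U_A=U\setminus N[U']$ and $U_{A'}=U'\setminus N[U]$. These are disjoint, and they are still an $A$-set and an $A'$-set. By the count in Lemma 5, the sum of their costs has not increased.

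Let $H$ consist of the edges of $G$ used by all the flows. Let $\mu_A$ be the least cost of an $A$-set of $H$ contained in $U_{A^+}$. The flow for $A$ has value at most $k|A|$, and its value plus $k|A\setminus U_{A^+}|$ is at most $\mu_A$. Hence $g_A^G(U)\le\mu_A+\gamma k|A|$, and likewise for $A'$. Since $g^G_{A'}(U_{A'})\ge\mu_{A'}$ and $|A^+|\le3|A|$,
$$g_A^H(U_A)\le g^G_A(U_A)\le\mu_A+3\gamma k|A| . \tag{3}$$

The empty set shows that $\mu_A\le k|A|$, so $|N(U_A)|\le2k|A|$. The networks at one depth thus have $O(n+k|T|)$ vertices in total, and we process them in parallel.

*The outcome.* If some leaf has $g^G_{\{t\}}(U_{\{t\}})<k$, return the cut $N(U_{\{t\}})$. Otherwise $\mu_{\{t\}}\ge(1-3\gamma)k$ for all $t$. Call $t$ *bad* if fewer than $(1-\epsilon)k$ non-terminals separate it from $T\setminus\{t\}$ in $H$. We return the terminals that are not bad, which we identify by maximum flow computations in $H$. It remains to count the bad terminals.

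For bad $t$, let $W_t$ be an inclusion-minimal $\{t\}$-set of $H$ of least cost. It contains $t$. These sets are pairwise disjoint, since replacing $W_t$ and $W_{t'}$ by $W_t\setminus N_H[W_{t'}]$ and $W_{t'}\setminus N_H[W_t]$ does not increase the sum of their costs.

For bad $t\in A$, put $Y_t=W_t\cap U_{A^+}$ and $\delta_t=g^H_A(U_A)-g^H_A(U_A\cup Y_t)$. Submodularity gives
$$g^H_{\{t\}}(W_t\cap U_A)\le g^H_{\{t\}}(Y_t)+\delta_t .$$
The sets $Y_t$ are disjoint. So, again by submodularity, adding all those with $\delta_t>0$ to $U_A$ lowers its cost by at least the sum of these $\delta_t$. By (3), this sum is at most $3\gamma k|A|$.

Summing over the recursion, the costs of the bad terminals rise by at most $3\gamma kq|T|$ in total. Each starts below $(1-\epsilon)k$ and ends at $(1-3\gamma)k$ or more. So at most $3\gamma q|T|/(\epsilon-3\gamma)\le|T|/3$ terminals are bad. □

**Theorem 17.** *There is a polynomial-time dynamic graph stream algorithm that, with high probability, finds a vertex cut of size at most $(1+\epsilon)\kappa$ in an unweighted undirected graph. It uses $\operatorname{poly}(1/\epsilon)\,2^{O(\sqrt{\log n})}$ passes and $\operatorname{poly}(1/\epsilon)\,n2^{O(\sqrt{\log n})}$ space.*

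*Proof.* We follow the proof of Theorem 8, rounding each guess up to an integer. It suffices to find a cut with fewer than $k$ vertices whenever $G$ has a separation $(L,S,R)$ with $|S|<(1-\epsilon)k$ and $|R|\ge|L|=\Omega(\epsilon k)$.

For each power of two $p$ between $1/(8n)$ and $1/k$, perform $O(\epsilon^{-2}\log n)$ trials. In each trial, put every vertex in $T$ independently with probability $p$. With high probability, every trial has $|T|=O((n/k)\log n)$. Some $p$ satisfies $1/4\le p(|L|+k)\le1/2$. For this $p$, with probability $\Omega(\epsilon^2)$, the set $T$ has exactly one vertex in $L$, none in $S$, and at least one in $R$. So with high probability some trial has this property.

In each trial with $|T|\ge2$, apply Lemma 16 $O(\log n)$ times. After each application, remove the returned terminals from $T$, subject to keeping at least two. In a trial with the property above, the terminal in $L$ is never returned, and all the others lie in $R$. If two terminals remain, then $S$ separates them and neither can be returned. The lemma must therefore produce a cut. □
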